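\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calI}{\mathcal{I}}

\begin{document}

\title{A short proof of consistency for Bayesian change point detection in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the consistency and localization theorems of Kim, Lee and Lin for change point detection by maximum pairwise Bayes factors. One tail lemma covers means and covariances, under both the null and the alternative. The theorems are false exactly as printed. In particular, the original estimator can count a single, isolated covariance change twice. We give counterexamples, and we prove the stated conclusions under the original conditions on signal, spacing and dimension, after correcting the admissible hyperparameters and the counting rule. The original estimator retains its localization rate in Hausdorff distance.
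\end{abstract}

\section{Introduction}

A change in a high-dimensional sequence often affects only a few coordinates or pairs of coordinates. A natural way to find it is to slide a window along the sequence, compare its two halves one coordinate or pair at a time, and keep the strongest evidence.

Let $X_t\sim N_p(\mu_t,\Sigma_t)$, $t=1,\dots,n$, be independent, with $\Sigma_t$ positive definite. An index $t$ is a change point if $X_{t-1}$ and $X_t$ have different laws. Denote the change points by $i_1<\dots<i_K$, and put $i_0=1$, $i_{K+1}=n+1$ and $\delta_n=\min_k(i_{k+1}-i_k)$. Both $p$ and $K$ may grow with $n$.

\citet{KLL}, hereafter KLL, measure the evidence by the maximum pairwise Bayes factor (mxPBF) of \citet{LLD} and \citet{LYL}. Their main result has a mean version and a covariance version. It asserts that the test is consistent (their Theorems 2.1 and 3.1), and that the associated estimator recovers $K$ and locates every change to within the window size (their Theorems 2.2 and 3.2). Their proof, the only one we know, imports its probability bounds from the supplement of \citet{LYL}, separately for means (pp.~11--12) and covariances (pp.~19--22 and 24).

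Our proof uses nothing from that supplement. Apart from prior terms, the covariance Bayes factor is a power of a product of two factors. The first also gives the mean Bayes factor, and the second is the hyperbolic cosine of half a log variance ratio. Each is controlled by one scalar variable, whose tail we bound directly. Both are at least one, so under an alternative we keep one factor and discard the other.

The ingredients are known. The factorization is the regression form of the two-sample likelihood ratio identity of \citet{PN}. \citet{PCV} reduce change point estimation to error control for local tests. Counting disjoint significant intervals appears in \citet{F} and \citet{JW}, and the latter also use the standard device of approximating a scan on a sparse grid. Taking the bandwidth at most half the spacing is usual for moving sums \citep{EK}.

This paper makes two contributions. The first is the short proof. The second is a correction of the four statements, none of which holds word for word. We keep the conditions on signal, spacing and dimension, and make the following changes.
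\begin{enumerate}
\item For means, the lower bound on the hyperparameter $\alpha$ is replaced by one that is necessary and sufficient, apart from the case of equality.
\item For covariances, the inverse-gamma hyperparameters are mildly restricted. The values recommended by KLL qualify.
\item To count changes exactly, the search restarts at a different place. When changes may be only one window apart, it also uses half the window.
\end{enumerate}
Propositions \ref{prop:mean} and \ref{prop:cov} show that a correction is needed on each point.

Sections \ref{sec:mean} and \ref{sec:cov} state the results for means and covariances, with the theorems numbered as in KLL. Section \ref{sec:disc} is a discussion. Appendix \ref{app:main} proves the theorems, and Appendix \ref{app:counter} proves the counterexamples.

\subsection{Notation}

Let $m>1$ be the window size, which KLL call $n_w$, and put
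\[
q=m\vee p,\qquad L=\log q,\qquad \epsilon=L/m,\qquad \gamma=q^{-\alpha},
\]
where $\alpha>0$ is fixed. We assume throughout:
\begin{itemize}
\item[(A1)] $m\le n/2$ and $\epsilon\to0$ as $n\to\infty$.
\end{itemize}
Fix $1<C_1\le3/2$, $C_2>2$ and $C_3>3$; KLL take these constants slightly above $1$, $2$ and $3$. We write $a\ll b$ for $a=o(b)$. Constants and order relations are uniform over times, coordinates and change points. ``With high probability'' means with probability tending to one.

The set of centers is $\calI=\{m+1,\dots,n-m+1\}$. We use block lengths $w\in\{m,h\}$, where $h=\lceil m/2\rceil$. At a center $l$, block 1 is $\{l-w,\dots,l-1\}$ and block 2 is $\{l,\dots,l+w-1\}$. For a response $y$ and a single regressor $x$, let $S_1$, $S_2$ and $S_0$ be the residual sums of squares on block 1, on block 2 and on their union. A change point is \emph{separated} if both adjacent segments have length at least $m$. Such a point belongs to $\calI$.

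\section{Change points in mean structure}\label{sec:mean}

In this section $\Sigma_t\equiv\Sigma=(\sigma_{ij})$ is unknown.

\subsection{Testing for change points in mean structure}

Let $y$ be coordinate $j$ of the data and let $x\equiv1$. The pairwise Bayes factor (PBF) of KLL is
\begin{equation}\label{eq:Bmean}
B=\Big(\frac{\gamma}{1+\gamma}\Big)^{1/2}\Big(\frac{S_0}{S_1+S_2}\Big)^{w}.
\end{equation}
Write $B^{l,w}$ for its maximum over $j$. The test statistic is $B_{\max}=\max_{l\in\calI}B^{l,m}$. We use two conditions, the second of which concerns a change point $t$.
\begin{itemize}
\item[(M0)] $p|\calI|=o(q^{C_2})$ and $\alpha>2\rho$, where $\rho=\limsup L^{-1}\log(pn/m)$.
\item[(M1)] For some $j$,
$|\mu_{t,j}-\mu_{t-1,j}|/\sqrt{\sigma_{jj}}\ge2\big(\sqrt{2C_1}+\sqrt{\alpha+2}\big)\sqrt\epsilon$.
\end{itemize}

\begin{theorem}\label{thm:meantest}
(i) If there is no change and (M0) holds, then $B_{\max}=O_p(q^{-c})$ for some $c>0$.

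(ii) If some separated change point satisfies (M1), then $B_{\max}^{-1}=O_p(q^{-c})$ for some $c>0$.
\end{theorem}

Condition (M1) is weaker than condition (8) of KLL, which has the larger number $2C_1+\alpha C_1\{1+(1+8C_1)\epsilon_0\}$, with $\epsilon_0>0$, in place of $\alpha+2$. Here and below, as in their proofs, the jump and the spacing refer to the same change point.

Since $n/m\le2|\calI|$, the growth condition in (M0) gives $\rho\le C_2$. Hence $\alpha>2C_2$ always suffices. Condition (7) of KLL asymptotically asks only for $\alpha>2$, omitting a factor that is present in their proof. That condition is enough when $\rho\le1$, but not when $\rho>1$, by Proposition \ref{prop:mean}(i).

\subsection{Estimating change points in mean structure}\label{sec:est}

Fix $C_{\rm cp}>0$, and call $l\in\calI$ an \emph{alarm} if $B^{l,w}>C_{\rm cp}$. Starting from $r_0=m+1$, let $\tilde i_k$ be the first alarm at or after $r_{k-1}$. Let $\widehat i_k$ maximize $B^{l,w}$ over $\calI\cap[\tilde i_k,\tilde i_k+w-1]$. Stop when no alarm remains, and let $\widehat K$ be the number of points found. We consider two rules for restarting:
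\[
\text{original: } w=m,\ \ r_k=\widehat i_k+m;
\qquad\qquad
\text{corrected: } r_k=\tilde i_k+2w-1 .
\]

\begin{theorem}\label{thm:meanest}
Suppose that $\delta_n\ge m$, $K=o(q^{C_1})$, (M0) holds, and every change point satisfies (M1). Then the following hold with high probability.

(i) Under the original rule, every estimate is at distance less than $m$ from a change point, and every change point is at distance less than $m$ from an estimate.

(ii) Under the corrected rule with $w=h$,
\[
\widehat K=K\qquad\text{and}\qquad \max_{1\le k\le K}|\widehat i_k-i_k|<w\le m .
\]
If $\delta_n\ge2m-1$, the same holds with $w=m$.
\end{theorem}

Part (ii) gives the conclusion of KLL, and with it the localization rate $m/n$. Their proof deduces $\widehat K=K$ for the original rule from the presence of alarms near changes and their absence elsewhere. But a late $\widehat i_k$ can make the search skip the next change, and an early one can make it find the same change again.

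\begin{proposition}\label{prop:mean}
(i) Suppose there is no change, $\Sigma=I_p$, $p|\calI|=o(q^{C_2})$ and $\alpha<2\rho$. Then $B_{\max}\to\infty$ in probability along a subsequence. This includes the case $p=n$, $m=\lceil\log^2n\rceil$, $\alpha=3$, which satisfies the hypotheses of Theorem 2.1(i) of KLL.

(ii) Let $p=1$, $n=3m+1$, $i_1=m+1$ and $i_2=2m+1$, with unit variance and successive means $0,1,3$. For every $\alpha$, the original rule gives $\bbP(\widehat K=1)\to1$.
\end{proposition}

\section{Change points in covariance structure}\label{sec:cov}

In this section $\mu_t\equiv0$ and $p\ge2$.

\subsection{Testing for change points in covariance structure}

Let $y$ and $x$ be coordinates $i\ne j$ of the data. The inverse-gamma priors have a fixed shape $a_0>0$. Their rates are $b_0$ under the null and $b_1,b_2$ under the alternative. The rates may depend on $(i,j)$ within a fixed compact subset of $(0,\infty)$. The PBF is
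\begin{equation}\label{eq:Bcov}
B=\Big(\frac{\gamma}{1+\gamma}\Big)^{1/2}
\frac{\Gamma(w/2+a_0)^2}{\Gamma(w+a_0)\Gamma(a_0)}
\Big(\frac{b_1b_2}{b_0}\Big)^{a_0}
\frac{(b_0+S_0/2)^{w+a_0}}{\prod_{r=1}^2(b_r+S_r/2)^{w/2+a_0}} .
\end{equation}
The display in KLL misprints $S_0/2$ as $S_0/4$; their priors give \eqref{eq:Bcov}, as in \citet{LYL}. Now $B^{l,w}$ denotes the maximum over $i\ne j$, and again $B_{\max}=\max_{l\in\calI}B^{l,m}$.

On a segment with covariance $(\sigma_{ij})$, the regression of $y$ on $x$ has slope $\theta=\sigma_{ij}/\sigma_{jj}$ and residual variance $\tau=\sigma_{ii}-\sigma_{ij}^2/\sigma_{jj}$. Conditions (A3) and (A3$^\star$) below concern a change point, whose two sides carry the subscripts 1 and 2.
\begin{itemize}
\item[(A2)] Either $\tau\gg1/L$ for all pairs and segments, or $b_0=b_1=b_2$ for all pairs.
\item[(A3)] $a_0\le(\alpha+1)/2$, and some pair satisfies $1/L\ll\tau_1,\tau_2\ll q$ and
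\[
\frac{\tau_1}{\tau_2}\vee\frac{\tau_2}{\tau_1}>\frac{1+C_{\rm bm}\sqrt\epsilon}{1-4\sqrt{C_1\epsilon}}
\]
for a constant $C_{\rm bm}>\sqrt{8(\alpha+1)}$.
\item[(A3$^\star$)] Some pair satisfies $b_1+b_2\le2b_0$, $s:=\sigma_{1,ii}+\sigma_{2,ii}\ll q$, and
\[
(\theta_1-\theta_2)^2\ge\tfrac{25}{2}C_1\epsilon V,\qquad
(\theta_1-\theta_2)^2\ge\frac{10-o(1)}{m}\,H\,(b_0+C_asL)
\]
for a constant $C_a>a_0+\alpha+1$. Here $V=\sum_{r=1}^2\tau_r/\sigma_{r,jj}$ and $H=\sum_{r=1}^21/\sigma_{r,jj}$.
\end{itemize}
The signal bounds are those of KLL, with factors tending to one absorbed in (A3$^\star$). We have added the restrictions $a_0\le(\alpha+1)/2$ and $b_1+b_2\le2b_0$, and the second option in (A2). All three hold for their recommended choice $a_0=b_0=b_1=b_2=0.01$.

\begin{theorem}\label{thm:covtest}
(i) If there is no change, $p^2|\calI|=o(q^{C_3})$, $\alpha>4C_3$ and (A2) holds, then $B_{\max}=O_p(q^{-c})$ for some $c>0$.

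(ii) If some separated change point satisfies (A3) or (A3$^\star$), then $B_{\max}^{-1}=O_p(q^{-c})$ for some $c>0$.
\end{theorem}

Part (i) improves on KLL, who require $\alpha>6C_3$ and the first option in (A2). In part (ii) they print the maximum of the two adjacent segment lengths. We read this as the minimum, which their proof needs and their mean theorem has.

\subsection{Estimating change points in covariance structure}

We apply the rules of Section \ref{sec:est} to \eqref{eq:Bcov}. When $w=h$, we compute \eqref{eq:Bcov} with $(\alpha-2,\,a_0\wedge1)$ in place of $(\alpha,a_0)$. The hypotheses still refer to $(\alpha,a_0)$.

\begin{theorem}\label{thm:covest}
Suppose that $\delta_n\ge m$, $K=o(q^{C_1})$, $p^2|\calI|=o(q^{C_3})$, $\alpha>6C_3$, (A2) holds, and every change point satisfies (A3) or (A3$^\star$). Then conclusions (i) and (ii) of Theorem \ref{thm:meanest} hold with high probability.
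\end{theorem}

KLL do not list (A2) in their Theorem 3.2, but they use it through their Theorem 3.1. In our form it is automatic for equal rates. The next result shows that neither wider spacing nor a larger $\alpha$ rescues the original rule.

\begin{proposition}\label{prop:cov}
(i) Let $p=2$ and $n=m^2$, with a single change at $\lfloor n/2\rfloor$ from $\mathrm{diag}(m^{3/4},1)$ to $\mathrm{diag}(1,m^4)$. For any fixed hyperparameters, the original rule gives
\[
\liminf\bbP(\widehat K\ge2)\ge1-1/\sqrt2 .
\]

(ii) Theorem \ref{thm:covtest}(ii) fails if either $a_0\le(\alpha+1)/2$ or $b_1+b_2\le2b_0$ is deleted. Theorem \ref{thm:covest} fails if (A2) is deleted.
\end{proposition}

\section{Discussion}\label{sec:disc}

The constants in the signal conditions of KLL are large enough that half a window still detects every change. This is why exact counting is possible at their spacing $\delta_n\ge m$. Their minimax lower bounds are separate results, which we neither use nor reprove. We do not treat the boundary case $\alpha=2\rho$, and we do not determine which further assumptions would make the original rule count mean changes correctly.

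\appendix

\section{Proofs of main results}\label{app:main}

\subsection{Two lemmas}

Call a center \emph{null} if it is at distance at least $w$ from every change point, so that its window contains no change. In each model we prove that, for some $c>0$ and with high probability,
\begin{itemize}
\item[(N)] $B^{l,w}\le q^{-c}$ at all null centers;
\item[(D)] $B^{t,w}\ge q^{c}$ for all $t$ in any given set of $o(q^{C_1})$ separated change points that satisfy the signal condition.
\end{itemize}
With $w=m$, these give the two testing theorems. Under the hypotheses of the estimation theorems, they imply that every change point is an alarm and no null center is. Since $2h-1\le m$, the following lemma then gives Theorems \ref{thm:meanest} and \ref{thm:covest}.

\begin{lemma}\label{lem:search}
Suppose every change point is an alarm and no null center is. Then the original rule satisfies conclusion (i) of Theorem \ref{thm:meanest}. If $\delta_n\ge2w-1$, the corrected rule gives $\widehat K=K$ and $|\widehat i_k-i_k|<w$ for all $k$.
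\end{lemma}

\begin{proof}
Under the original rule each $\widehat i_k$ is an alarm, hence not null. Given a change point $t$, take the last $k$ with $\tilde i_k\le t$. Then $t\ge\tilde i_k>\widehat i_k-m$. Also $t<\widehat i_k+m$, since otherwise $\tilde i_{k+1}\le t$.

For the corrected rule, suppose that $r_{k-1}\le i_k$ and, if $k>1$, that $r_{k-1}\ge i_{k-1}+w$. This holds for $k=1$. Since $i_k$ is an alarm and the centers in $[r_{k-1},i_k-w]$ are null, we have $i_k-w<\tilde i_k\le i_k$. Thus $i_k$ and $\widehat i_k$ both lie in $[\tilde i_k,\tilde i_k+w-1]$, and $i_k+w\le r_k\le i_{k+1}$. This continues the induction. All centers from $r_K$ onward are null, so the search stops there.
\end{proof}

A \emph{comparison} is a center together with a choice of $(y,x)$. It is \emph{regular} if the law of the data is constant within each block. This is so at null centers and at separated change points. Given $x$, the responses in block $r$ are then independent $N(\theta_rx_t,\tau_r)$ variables. In the mean model, $\theta_r$ is the block mean and $\tau_r=\sigma_{jj}$.

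Let $\widehat\theta_r$ be the fitted slope and $v_r=\sum x_t^2$ on block $r$. Least squares gives
\begin{equation}\label{eq:D}
D:=S_0-S_1-S_2=\min_\theta\sum_{r=1}^2v_r(\widehat\theta_r-\theta)^2
=\frac{(\widehat\theta_1-\widehat\theta_2)^2}{1/v_1+1/v_2}.
\end{equation}
For a regular comparison,
\begin{equation}\label{eq:pivot}
S_r=\tau_rW_r,\qquad
\widehat\theta_1-\widehat\theta_2=\theta_1-\theta_2+Z\sqrt{\tau_1/v_1+\tau_2/v_2},
\end{equation}
where $W_1,W_2\sim\chi^2_{w-1}$ and $Z\sim N(0,1)$ are independent. In the mean model $v_r=w$, and in the covariance model $v_r\sim\sigma_{r,jj}\chi^2_w$. Put $Y=\frac12\log(W_1/W_2)$.

\begin{lemma}\label{lem:tail}
Fix $\kappa>0$ and a family of $o(q^\kappa)$ regular comparisons. With high probability, all of them satisfy
\[
\frac{W_r}{w}=1+o(1),\qquad \frac{v_r}{\bbE v_r}=1+o(1),\qquad
Z^2\le2\kappa L,\qquad wY^2\le(2\kappa+o(1))L .
\]
\end{lemma}

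\begin{proof}
We use the Chernoff bounds $\bbP(|Z|>z)\le2e^{-z^2/2}$ for $z>0$, and $\bbP(|\chi^2_\nu/\nu-1|>\eta)\le2e^{-\nu\eta^2/8}$ for $0<\eta<1$ \citep[Chapter 2]{W}. With $\eta=\epsilon^{1/4}$ and $\nu\in\{w-1,w\}$ we have $\nu\eta^2\gg L$, so the second bound is $o(q^{-\kappa})$.

For $t>1$ and $u=(t-1)/(4t)$, Markov's inequality gives
\[
\bbP(W_1>tW_2)\le\bbE e^{u(W_1-tW_2)}
=\{(1-2u)(1+2ut)\}^{-(w-1)/2}=\Big(\frac{2\sqrt t}{1+t}\Big)^{w-1}.
\]
Taking $t=e^{2z}$ yields $\bbP(|Y|>z)\le2(\cosh z)^{-(w-1)}$. Choose $z>0$ so that $(w-1)\log\cosh z=\kappa L$. By (A1), $z\to0$, and hence $wz^2=(2\kappa+o(1))L$. Each comparison therefore fails with probability $O(q^{-\kappa})$, and a union bound completes the proof.
\end{proof}

Below we work on the event of Lemma \ref{lem:tail}, with $n$ large.

\subsection{Proofs of theorems in Section \ref{sec:mean}}

By \eqref{eq:Bmean}, \eqref{eq:D} and \eqref{eq:pivot}, a regular comparison has
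\begin{equation}\label{eq:logmean}
\log B=-\frac\alpha2L+w\log\Big(1+\frac{(\psi\sqrt{w/2}+Z)^2}{W_1+W_2}\Big)+o(1),
\qquad \psi=\frac{\theta_1-\theta_2}{\sqrt{\sigma_{jj}}}.
\end{equation}

\begin{proof}[Proof of (N)]
Take $\kappa=C_2$. Since $\psi=0$, we have $\log B\le Z^2/2-\alpha L/2+o(L)$. This already proves (N) for $\alpha>2C_2$.

To reach $\alpha>2\rho$, note that $Z$ is the difference of the two block sums of standardized errors, divided by $\sqrt{2w}$. This formula defines a standard normal variable at every center. Moving the center by $d\le w$ changes it by a centered normal variable of variance $3d/w$. Take every $\lceil w/L\rceil$th center as a grid, starting from $m+1$. There are at most $q^{\rho+o(1)}$ grid comparisons, so with high probability $Z^2\le(2\rho+o(1))L$ on the grid. Every other $Z$ differs from a grid value by an increment of variance at most $3/L$. With high probability, all $o(q^{C_2})$ increments are at most $\sqrt{6C_2}$ in absolute value. Hence $\log B\le(\rho-\alpha/2+o(1))L$ at all null centers.
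\end{proof}

\begin{proof}[Proof of (D)]
Take $\kappa=C_1$, using at each change point a coordinate given by (M1). Since $w\ge m/2$, we have $|\psi|\sqrt{w/2}\ge(\sqrt{2C_1}+\sqrt{\alpha+2})\sqrt L$. Thus $(\psi\sqrt{w/2}+Z)^2\ge(\alpha+2)L$, and \eqref{eq:logmean} gives $\log B\ge(1-o(1))L$.
\end{proof}

\subsection{Proofs of theorems in Section \ref{sec:cov}}

Let $(\alpha',a,\lambda)$ equal $(\alpha,a_0,1)$ if $w=m$, and $(\alpha-2,\,a_0\wedge1,\,1/2)$ if $w=h$. Thus $w/m\to\lambda$. The case $w=h$ arises only in Theorem \ref{thm:covest}, where $\alpha>6C_3$. Put
\[
U_r=S_r+2b_r\quad(r=0,1,2),\qquad G=\frac{\sqrt{U_1U_2}}{w},\qquad R=\frac{U_0}{2\sqrt{U_1U_2}} .
\]
Stirling's formula gives $\Gamma(w/2+a)^2/\Gamma(w+a)\asymp2^{-w}w^{a-1/2}$, so \eqref{eq:Bcov} becomes
\begin{equation}\label{eq:logcov}
\log B=-\frac{\alpha'}2L+(w+a)\log R-a\log G-\frac12\log w+O(1).
\end{equation}
Without the prior rates, $R$ would equal
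\begin{equation}\label{eq:factor}
R_*=\frac{S_0}{2\sqrt{S_1S_2}}
=\Big(1+\frac{D}{S_1+S_2}\Big)\cosh\Big(\frac12\log\frac{S_1}{S_2}\Big).
\end{equation}
Since $0\le\log(U_r/S_r)\le2b_r/S_r$ and $S_0\ge S_1$,
\begin{equation}\label{eq:rates}
\log R=\log R_*+o(L/w)\qquad\text{whenever }\tau_1,\tau_2\gg1/L .
\end{equation}

\begin{proof}[Proof of (N)]
Take $\kappa=C_3$. At a null center $D=\tau Z^2$ and $S_1/S_2=e^{2Y}$, so
\[
(w+a)\log R_*\le(w+a)\Big(\frac{Z^2}{W_1+W_2}+\frac{Y^2}2\Big)\le(2C_3+o(1))L .
\]
As $\alpha'>4C_3$, it suffices by \eqref{eq:logcov} to show that
\begin{equation}\label{eq:prior}
(w+a)\log(R/R_*)-a\log G\le o(L).
\end{equation}
If $\tau\gg1/L$, this follows from \eqref{eq:rates} and $G\ge1/L$. If instead all rates equal $b$, the Cauchy--Schwarz inequality and $R_*\ge1$ give
\[
R+\frac b{wG}=\frac{S_0+4b}{2\sqrt{U_1U_2}}\le\frac{S_0+4b}{2\sqrt{S_1S_2}+4b}\le R_* .
\]
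Since $R_*\le2$, we obtain $R/R_*\le1-b/(2wG)$. The left side of \eqref{eq:prior} is then at most $-b/(2G)-a\log G$, which is bounded above over $G>0$.
\end{proof}

\begin{proof}[Proof of (D)]
Take $\kappa=C_1$, using at each change point a pair given by (A3) or (A3$^\star$). Either condition implies $\tau_1,\tau_2\ll q$, so $G\le q$. By \eqref{eq:logcov}, it suffices to show that $L^{-1}w\log R$ exceeds
\[
\beta:=\alpha'/2+a+1/2
\]
by a positive constant.

\emph{Under (A3), we keep the second factor in \eqref{eq:factor}.} We have
\[
\tfrac12|\log(\tau_1/\tau_2)|\ge\big(C_{\rm bm}/2+2\sqrt{C_1}-o(1)\big)\sqrt\epsilon,
\qquad |Y|\le\big(2\sqrt{C_1}+o(1)\big)\sqrt\epsilon,
\]
where the second bound uses $w\ge m/2$. Hence $\frac12|\log(S_1/S_2)|\ge(C_{\rm bm}/2-o(1))\sqrt\epsilon$. By \eqref{eq:factor} and \eqref{eq:rates},
\[
w\log R\ge\big(\lambda C_{\rm bm}^2/8-o(1)\big)L .
\]
This suffices, because $\lambda C_{\rm bm}^2/8>\lambda(\alpha+1)\ge\beta$ for both values of $\lambda$.

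\emph{Under (A3$^\star$), we keep the first factor, with the rates included.} Put $\Delta=\theta_1-\theta_2$. The square of the noise term in \eqref{eq:pivot} is at most $(2C_1/\lambda+o(1))\epsilon V$. If $\lambda=1$, the first signal bound makes this at most $(4/25+o(1))\Delta^2$. If $\lambda=1/2$, then $C_a>19$, so the second signal bound and $V\le sH$ give $\Delta^2\ge100C_1\epsilon V$. The squared noise is then at most $(1/25+o(1))\Delta^2$.

Thus $(\widehat\theta_1-\widehat\theta_2)^2\ge(f-o(1))\Delta^2$, with $f=9/25$ and $f=16/25$ respectively. In both cases $10\lambda f\ge3.2$. Since $1/v_1+1/v_2=(1+o(1))H/w$, equation \eqref{eq:D} and the second signal bound give $D\ge3(b_0+C_asL)$. Using $b_1+b_2\le2b_0$ and $S_1+S_2\le2ws$, we get
\[
R\ge\frac{U_0}{U_1+U_2}\ge1+\frac{D-2b_0}{U_1+U_2}
\ge1+\frac{b_0+3C_asL}{4b_0+2ws}
\ge1+\min\Big\{\frac14,\frac{3C_aL}{2w}\Big\}.
\]
As $L/w\to0$, it follows that $w\log R\ge C_aL$. This suffices, because $C_a>\beta$.
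\end{proof}

All four theorems are now proved.

\section{Proofs of the counterexamples}\label{app:counter}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
(i) Disjoint windows supply $N=p\lfloor n/(2m)\rfloor$ independent standard normal variables $Z$. Along a subsequence, $\log N=(\rho+o(1))L$, so their largest square is $(2\rho+o_p(1))L$. Lemma \ref{lem:tail} and \eqref{eq:logmean} give $\log B_{\max}\ge(\rho-\alpha/2+o_p(1))L$. In the stated example $\rho=2$.

(ii) By the law of large numbers, $m^{-1}\log B^{l,m}$ tends in probability to $\log(5/4)$ for $l\in\{m+1,m+2\}$, and to $\log2$ for $l=2m$. With high probability, therefore, $\tilde i_1=m+1$ and $\widehat i_1\ge m+3$. The search restarts beyond the last center $2m+2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cov}]
(i) Let $t$ be the change point. The example satisfies the dimension and spacing conditions, and the signal bound in (A3) holds with coordinate 1 as response. Suppose that $t-m+1$ and $t+m-1$ are alarms and that $B^{t-1,m}>B^{t,m}$. Then $\tilde i_1\le t-m+1$, so $\widehat i_1\le t-1$ and $r_1\le t+m-1$. Hence $\widehat K\ge2$. It remains to find the probabilities of these three events.

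Each residual sum of squares has the form $\|y\|^2-\langle y,u\rangle^2$, where $u=x/\|x\|$ on the relevant indices is independent of $y$. At all the centers considered below, $\log R=\log R_*+O_p(1/m)$ and $\log G=O_p(L)$.

At $l=t\pm(m-1)$, the window contains exactly one observation from the other side of the change. For $l=t-m+1$ take coordinate 2 as response, and for $l=t+m-1$ take coordinate 1. In both cases the entry of $u$ at the exceptional observation is $o_p(1)$. In the first case $S_1$ has order $m$ and $S_2$ has order $m^4$ in probability. In the second case,
\[
S_1=m+m^{3/4}(\xi^2+o_p(1)),\qquad S_2=m+O_p(\sqrt m),\qquad \xi\sim N(0,1).
\]
By \eqref{eq:factor}, $m\log R_*$ has order at least $\sqrt m\gg L$ in both cases. So both centers are alarms with high probability.

At $l\in\{t-1,t\}$, the ratio $R$ has order $m^2$ with coordinate 2 as response, and order $m^{3/8}$ with coordinate 1. The former therefore determines $B^{l,m}$ with high probability. For this response, $U_1/m$, $U_2/m^5$ and $U_0/m^5$ tend to one in probability.

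Now move the center from $t$ to $t-1$. Each of the three vectors $u$, extended by zeros, changes by $o_p(1)$ in norm. Put $\xi_1=y_{t-m-1}$, $\xi_2=y_{t-1}$ and $\xi_3=y_{t+m-1}/m^2$, which are independent standard normal variables. Then $U_1$ changes by $\xi_1^2-\xi_2^2+o_p(1)$, while $U_0$ and $U_2$ each change by $-m^4(\xi_3^2+o_p(1))$. By \eqref{eq:Bcov},
\[
\log B^{t-1,m}-\log B^{t,m}=\tfrac12(\xi_2^2-\xi_1^2-\xi_3^2)+o_p(1).
\]
This is positive with limiting probability $1-\bbE e^{-\xi_2^2/2}=1-1/\sqrt2$.

(ii) For the first two claims take $p=2$, $n=2m$ and a change at the only center $m+1$.

Let the covariance change from $\sqrt m\,I_2$ to $\sqrt m(1+C\sqrt\epsilon)I_2$, where $C>C_{\rm bm}+4\sqrt{C_1}$. The signal bound in (A3) holds. For both pairs, \eqref{eq:logcov}--\eqref{eq:rates} give
\[
\log B=\{C^2/8-(\alpha+a_0+1)/2+o_p(1)\}L .
\]
So $B_{\max}\to0$ in probability if $a_0\ge C^2/4$.

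Next let both variances be $21b_0/m$, and let the correlation change from $1/2$ to $-1/2$. The signal bounds in (A3$^\star$) hold, the second reading $1\ge20/21+o(1)$. For both pairs, $U_0\le\|y\|^2+2b_0=44b_0+o_p(1)$. If $b_1=b_2=22b_0$, then $R\le1/2+o_p(1)$ and $G\ge44b_0/m$. Again $B_{\max}\to0$ in probability.

Finally, add to the example in (i) an independent third coordinate of variance $m^{-2}$, and let $b_0=4b_1=4b_2$. With this coordinate as response, $R\to2$ in probability at the center $m+1$. That center is then an alarm with high probability, so $\widehat i_1\le2m$, far from the change.
\end{proof}

\end{document}
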